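# How many delays does robust Koopman-based control need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based controllers for discrete-time control-affine systems can be certified by a linear matrix inequality (LMI) if the truncation error of the lifted model has a small finite gain. We study what the best continuous lifting can achieve when the gain bound has to hold on an interval of inputs and the certificate has to cover arbitrarily large bounded sets of initial histories. For scalar systems $x_{k+1}=f(x_k)+u_k$ with sector-bounded $f$, the critical sector radius is exactly $1$ without delays and exactly $2$ with one delay, regardless of the number of observables. For an explicit analytic system, one delay remains insufficient even with input-dependent proportional error bounds, continuous nonlinear controllers, and arbitrary norms as Lyapunov functions. Conversely, two delays and three observables suffice for every system with a continuous feedback and an exponential input-to-state Lyapunov function of linear gain, under a local growth condition. The liftings are constructed from this feedback and Lyapunov function.

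## 1. Introduction

The Koopman operator (Koopman, 1931) describes a nonlinear system through the evolution of functions of its state. Restricting it to finitely many observables gives models which can be fitted to data (Williams et al., 2015) and used for control (Korda and Mezić, 2018). Closed-loop guarantees then depend on the error caused by this restriction.

Strässer et al. (2023) assume that the error of a lifted bilinear model has a finite gain, and derive an LMI which yields a robustly stabilizing controller. They consider both monomials and delay coordinates, and leave open how to choose the lifting and how to obtain the gain. Later designs use proportional error bounds with an additional input term, combined with gain scheduling (Strässer et al., 2026a) or sum-of-squares optimization (Strässer et al., 2024). The latter work asks how feasibility depends on the structure of the system. Strässer et al. (2026b) postulate a proportional bound for observables of delayed inputs and outputs. A common expectation is that richer dictionaries give less conservative certificates (Sattar et al., 2026).

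The closest negative results concern exact or fixed models. Exact linear embeddings exist only for special systems (Shang et al., 2026; Heeg and Worthmann, 2026), and exact bilinear embeddings in continuous time require a finite-dimensional Lie algebra (Katayama and Susuki, 2026). Hanna et al. (2026) show that quadratic control Lyapunov functions are restrictive for a given homogeneous bilinear model. These results do not exclude an inexact lifting whose error is absorbed by a robust design. Memory is known to matter in other robust control problems (Shakouri et al., 2026). The idea of measuring the reach of feedback by a critical constant for scalar systems is taken from Xie and Guo (2000), who study adaptive control.

In this paper, we optimize over all continuous liftings with a given number of delays. We require the error bound on an input interval, and we ask for certificates covering arbitrarily large bounded sets of initial histories. For the systems $x_{k+1}=f(x_k)+u_k$ with $|f(x)-ax|\le\gamma|x|$ for some $a$, the critical value of $\gamma$ for the LMI of Strässer et al. (2023) is

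$$
1 \text{ without delays},\qquad 2 \text{ with one delay},\qquad \infty \text{ with two delays}.
$$

The first value is already attained without lifting. Thus, in the worst case, no dictionary of the current state improves on the state itself. We further give a system on which the later design conditions also fail for all liftings with at most one delay. Finally, we show that two delays and three observables suffice in any state dimension under an exponential input-to-state stabilizability assumption. Delays can therefore be indispensable even though the full state is measured.

*Outline:* Section 2 recalls the lifted model and the LMI, and Section 3 defines certificates. Section 4 contains the lower bounds and Section 5 the matching constructions. Section 6 gives examples, and Section 7 concludes.

*Notation:* The Euclidean norm is $|\cdot|$. We reserve $\|\cdot\|$ for the norm serving as Lyapunov function and for the norms it induces on matrices and functionals. Positive definiteness is written $\succ0$, and $\star$ marks blocks determined by symmetry.

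## 2. Lifted bilinear models

Consider

$$
x_{k+1}=f(x_k)+g(x_k)u_k \tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R$, continuously differentiable $f,g$, and $f(0)=0$.

*Delay liftings:* A *window* of depth $d\ge0$ is a trajectory segment $\omega=(x_k,\dots,x_{k-d},u_{k-1},\dots,u_{k-d})$ of (1). We write $x(\omega)=x_k$, and $\omega^u$ for the next window under $u_k=u$. The set $\Omega_d(R)$ consists of the windows whose states and inputs have norm at most $R$.

A *lifting* of depth $d$ is a map $\Psi$ from windows to $\mathbb R^N$ with $\Psi(0)=0$. This includes state dictionaries, delay coordinates, and nonlinear functions of delay coordinates. Given $A,B_0,B_1$, the truncation error $\varepsilon$ is defined by

$$
\Psi(\omega^u)=Az+u\,b(z)+\varepsilon(\omega,u),\qquad z=\Psi(\omega),\quad b(z)=B_0+B_1z. \tag{2}
$$

*Controller design:* Let $Q_z\prec0$, $R_z>0$, and

$$
\Pi=\begin{bmatrix}Q_z&S_z\\ \star&R_z\end{bmatrix},\quad
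\Pi^{-1}=\begin{bmatrix}\tilde Q_z&\tilde S_z\\ \star&\tilde R_z\end{bmatrix},\quad
\mathcal Z=\left\{z\ \middle|\ \begin{bmatrix}z\\1\end{bmatrix}^\top\Pi\begin{bmatrix}z\\1\end{bmatrix}\ge0\right\}.
$$

For a gain $L_\varepsilon>0$, Strässer et al. (2023) search for $P\succ0$, $y\in\mathbb R^N$, and $\tau>0$ with

$$
\begin{bmatrix}
P+B_1\tilde Q_zB_1^\top-\tau I&-B_1\tilde S_z&0&AP+B_0y^\top\\
\star&\tilde R_z&0&y^\top\\
\star&\star&\tau I&L_\varepsilon P\\
\star&\star&\star&P
\end{bmatrix}\succ0. \tag{3}
$$

The controller is $u=Kz$ with $K=y^\top P^{-1}$. The certified region $\mathcal Z_{\rm RoA}\subseteq\mathcal Z$ is a closed ball around the origin in the norm $\|z\|=(z^\top P^{-1}z)^{1/2}$.

## 3. Stability certificates for delay liftings

### 3.1 Problem setting

**Definition 1.** A *certificate of depth $d$ and radius $R>0$* consists of a lifting of depth $d$, a model (2), a solution of (3) with its region $\mathcal Z_{\rm RoA}$, and an interval $\mathcal U\supseteq[-R,R]$ such that:

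- **(C1)** $\Psi$ is continuous, and $\Psi(\omega_j)\to0$ implies $x(\omega_j)\to0$.
- **(C2)** $\Psi(\Omega_d(R))\subseteq\mathcal Z_{\rm RoA}$.
- **(C3)** If $z=\Psi(\omega)\in\mathcal Z_{\rm RoA}$, then $Kz\in\mathcal U$ and $|\varepsilon(\omega,u)|\le L_\varepsilon|z|$ for all $u\in\mathcal U$.

Condition (C1) transfers stability from $z$ to $x$. All ingredients, including $N$, may depend on the system and on $R$. Hence, lower bounds for certificates apply to every data set and every identification method. A certificate of depth $d$ is also one of depth $d+1$.

**Remark 2.** Strässer et al. (2023) state the gain bound along the closed loop. However, $L_\varepsilon$ enters (3) before $K$ is known. We therefore require the bound on a set of inputs, as Strässer et al. (2026a) do. The lower bounds need this. Indeed, for $x_{k+1}=f(x_k)+u_k$, the lifting $(x,f(x))$ admits a model with zero error under the single feedback $u=-f(x)$. Condition (C2) is used in the lower bounds only for windows produced by one input applied at rest.

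### 3.2 Two properties of the LMI

**Lemma 3.**

(i) If (3) holds, there is $\rho\in(0,1)$ such that

$$
\|Az+b(\zeta)Kz+\varepsilon\|\le\rho\|z\|\quad\text{for all } z\in\mathbb R^N,\ \zeta\in\mathcal Z,\ |\varepsilon|\le L_\varepsilon|z|. \tag{4}
$$

(ii) Let $B_1=0$, $A=-B_0K$, $0<L_\varepsilon<1$, and $r>0$. Then (3) has a solution with this $K$ and $\mathcal Z_{\rm RoA}=\mathcal Z=\{|z|\le r\}$.

**Proof.** (i) In the proof of their main theorem, Strässer et al. (2023) show that (3) makes the quadratic form

$$
\|(A+B_0K)z+B_1w+\varepsilon\|^2-\|z\|^2+\begin{bmatrix}w\\Kz\end{bmatrix}^\top\Pi\begin{bmatrix}w\\Kz\end{bmatrix}+\tau^{-1}\big(L_\varepsilon^2|z|^2-|\varepsilon|^2\big)
$$

negative definite in $(z,w,\varepsilon)$. It is thus at most $-(1-\rho^2)\|z\|^2$ for some $\rho\in(0,1)$. For $w=\zeta Kz$ and $\zeta,\varepsilon$ as in (4), its last two terms are nonnegative.

(ii) Take $Q_z=-I$, $S_z=0$, $R_z=r^2$, $P=tI$, $y=tK^\top$, and $\tau=tL_\varepsilon$. By the Schur complement, (3) reduces to $(1-L_\varepsilon)I\succ tr^2K^\top K$, which holds for small $t>0$. $\square$

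Combining (2), (C3), and (4) with $\zeta=z$, every certificate satisfies

$$
\Psi(\omega^u)=(u-Kz)\,b(z)+q,\qquad\|q\|\le\rho\|z\|, \tag{5}
$$

for $z=\Psi(\omega)\in\mathcal Z_{\rm RoA}$ and $u\in\mathcal U$. In closed loop, $z_k$ thus decays exponentially, and $x_k\to0$ from every window in $\Omega_d(R)$.

## 4. Lower bounds for liftings with at most one delay

We now consider scalar systems

$$
x_{k+1}=f(x_k)+u_k. \tag{6}
$$

By (5) at $\omega=0$, a certified controller responds linearly to a state which has just been reached from rest. With one delay, the next window does not reveal whether the system was at rest two steps earlier. We show that the restriction therefore spreads to other windows.

A window of depth one is determined by the pair $(x,p)=(x_k,x_{k-1})$, and we write $\Psi(x,p)$. For every $p$, the input $x'-f(x)$ leads from $(x,p)$ to $(x',x)$.

### 4.1 Finite-gain error bounds

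**Theorem 4.** Let $d\in\{0,1\}$ and $\alpha=f'(0)\ge3$. Suppose that

$$
\Delta:=\frac{f(x_*)}{x_*}-\alpha-2(d+1)>0
$$

for some $x_*>0$. Then there is $R_0$, depending only on $f$ and $x_*$, such that (6) has no certificate of depth $d$ and radius $R\ge R_0$ in any dimension $N$. For $d=0$, one can take $R_0=x_*$.

**Proof.** Suppose a certificate exists. By (5), the window reached from rest under $u\in\mathcal U$ is lifted to $uB_0$. Hence $B_0\ne0$ by (C1). We rescale the norm and its inner product such that $\|B_0\|=1$. By (C2), $\mathcal Z_{\rm RoA}$ then contains the ball of radius $R$. Define $h(x)=f(x)+KB_0x$.

Let $d=0$ and $R\ge x_*$. On $[-R,R]$, we have $\Psi(x)=xB_0$, and $h$ is the closed-loop map. Thus (5) gives $|h(x)|\le\rho|x|$ whenever $x,h(x)\in[-R,R]$. This yields $|h'(0)|<1$ and excludes nonzero fixed points in $[-R,R]$. However, $h(x_*)/x_*=h'(0)+2+\Delta>1$, so $h$ has a fixed point in $(0,x_*)$, a contradiction.

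Now let $d=1$. For $|x|\le R$ and $|x'-f(x)|\le R$, applying (5) to the window $(x,0)$ gives

$$
\Psi(x',x)=(x'-h(x))(B_0+xB_1B_0)+q,\qquad\|q\|\le|x|. \tag{7}
$$

Define the continuous function

$$
\chi(x',x)=\langle b(\Psi(x',x)),\Psi(x',x)\rangle.
$$

We write $x\rightsquigarrow x'$ if $\chi(x',x)=0$, $|x'-f(x)|\le R$, and $\|B_1\Psi(x',x)\|\le1/4$.

*Step 1: These transitions contract small lifted states.* Choose $\nu\in(0,R]$ with $36\nu\|B_1\|\le1-\rho$. Let $x\rightsquigarrow x'$, $z'=\Psi(x',x)$, and $z=\Psi(x,p)$ with $\|z\|\le\nu$. By (5), $z'=vb(z)+q$ for a scalar $v$ and $\|q\|\le\rho\|z\|$.

Both $b(z)$ and $b(z')$ lie within $1/4$ of $B_0$, so $\langle b(z'),b(z)\rangle\ge7/16$. From $\langle b(z'),z'\rangle=0$ we obtain $|v|\le3\|z\|$, and hence $\|z'\|\le5\|z\|$. Using the orthogonality once more,

$$
\|z'\|\le\|z'-vb(z')\|=\|q+vB_1(z-z')\|\le(\rho+18\nu\|B_1\|)\|z\|\le\tfrac{1+\rho}2\|z\|.
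$$

We deduce that the following statement is false for every $r_0>0$, both for $\mathcal I=(0,r_0]$ and for $\mathcal I=[-r_0,r_0]\setminus\{0\}$:

> **(E)** Every $x\in\mathcal I$ has a transition $x\rightsquigarrow x'$ such that $|x'|\ge|x|$ and either $x'\in\mathcal I$ or $|x'|>r_0$.

Indeed, assume (E). Start from $(x_0,0)$ with $0<x_0\le\min\{\nu,r_0\}$, and follow such transitions until the state leaves $\mathcal I$. After $j$ steps, the lifted state has norm at most $(\frac{1+\rho}2)^jx_0$, while $|x_j|\ge x_0$. By (C1), the sequence must terminate. It ends in a window with $|x(\omega)|>r_0$ and $\|\Psi(\omega)\|\le x_0$. Letting $x_0\to0$ contradicts (C1).

*Step 2: $|h'(0)|\le2$.* Otherwise, choose $1<t<|h'(0)|-1$. As $x\to0$, (7) gives, uniformly for $|x'-h(x)|\le t|x|$,

$$
\Psi(x',x)=O(|x|),\qquad|\chi(x',x)-(x'-h(x))|\le|x|+O(x^2).
$$

For small $x\neq0$, the function $\chi(\cdot,x)$ therefore has opposite signs at $h(x)\pm t|x|$. A zero $x'$ between these points satisfies $x\rightsquigarrow x'$ and $|x'|\ge|h(x)|-t|x|\ge|x|$. Thus (E) holds, a contradiction. Consequently,

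$$
1\le|KB_0|\le\alpha+2,\qquad h(x_*)\ge(2+\Delta)x_*.
$$

*Step 3: The bilinear term is small.* Apply (4) with $z=B_0$, $\varepsilon=0$, and $\pm\zeta$, where $\|\zeta\|\le R$. Subtracting the two vectors gives $\|B_1\zeta\|\,|KB_0|\le1$, so $\|B_1\|\le1/R$. Set

$$
H=\alpha+2+\sup_{0<x\le x_*}\frac{|f(x)|}x,\quad M=4H+5,\quad\Delta_1=\min\{1,\Delta\},\quad R_0=\frac{4M^2x_*}{\Delta_1}.
$$

Let $R\ge R_0$, $0<x\le x_*$, and $x\le x'\le(H+2)x$. Then $|x'-f(x)|$ and $|x'-h(x)|$ are at most $(2H+2)x\le R$. By (7), $\|\Psi(x',x)\|\le Mx\le R/4$. Hence $\Psi(x',x)\in\mathcal Z_{\rm RoA}$, $\|B_1\Psi(x',x)\|\le1/4$, and

$$
|\chi(x',x)-(x'-h(x))|\le x+\frac{(M+M^2)x^2}R\le\Big(1+\frac{\Delta_1}2\Big)x.
$$

In particular,

$$
\chi(x_*,x_*)<0,\qquad\chi((H+2)x,x)>0\quad\text{for all }x\in(0,x_*]. \tag{8}
$$

*Step 4: Constant windows.* For $x\in(0,x_*]$, the window $(x,x)$ is its own successor. Thus $z=\Psi(x,x)$ satisfies $z=vb(z)+q$ with $\|q\|\le\rho\|z\|$, and

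$$
\|z\|^2\le v\,\chi(x,x)+\rho\|z\|^2.
$$

Since $z\ne0$ by (C1), $\chi(x,x)$ never vanishes on $(0,x_*]$. By (8) and continuity, it is negative there. Again by (8), each $x\in(0,x_*]$ has a transition $x\rightsquigarrow x'$ with $x<x'<(H+2)x$. This is (E), a contradiction. $\square$

### 4.2 Proportional error bounds and nonlinear controllers

Next, we show that an obstruction persists if the error bound contains an input term and the bilinearity is treated exactly.

**Definition 5.** A *generalized certificate* is obtained from Definition 1 by three changes.

- $\mathcal Z_{\rm RoA}$ is a closed ball around the origin in an arbitrary norm $\|\cdot\|$.
- Instead of (3), there are $c_x,c_u\ge0$, $\rho\in(0,1)$, and a continuous $\mu:\mathcal Z_{\rm RoA}\to\mathbb R$ with $\mu(0)=0$ such that
$$
\|Az+\mu(z)b(z)+\varepsilon\|\le\rho\|z\|\quad\text{for all } z\in\mathcal Z_{\rm RoA},\ |\varepsilon|\le c_x|z|+c_u|\mu(z)|. \tag{9}
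$$
- In (C3), $Kz$ is replaced by $\mu(z)$, and the error bound by $|\varepsilon(\omega,u)|\le c_x|z|+c_u|u|$.

The gain-scheduled and sum-of-squares designs of Strässer et al. (2026a, 2024) establish (9) with a quadratic norm and a rational $\mu$. By Lemma 3, every certificate is a generalized certificate with $c_u=0$.

**Theorem 6.** System (6) with $f(x)=(35+25\sin x)x$ has no generalized certificate of depth $d\le1$ and radius $R\ge2\cdot10^4$ in any dimension $N$.

**Proof.** Suppose one exists, without loss of generality with $d=1$. Let $\mathcal D=\{e\in\mathbb R^N\mid|e|\le c_u\}$ and $\eta=\max_{e\in\mathcal D}\|e\|$. Every admissible error splits as $\varepsilon'+ue$ with $|\varepsilon'|\le c_x|z|$ and $e\in\mathcal D$. Applying (9) to $\varepsilon'+\mu(z)e$ gives

$$
\Psi(\omega^u)=(u-\mu(z))(b(z)+e)+q,\qquad\|q\|\le\rho\|z\|, \tag{10}
$$

for $z=\Psi(\omega)\in\mathcal Z_{\rm RoA}$ and $u\in\mathcal U$. In particular, $\Psi(x,0)=x(B_0+e_x)$ with $e_x\in\mathcal D$ for $|x|\le R$. Applying (9) to the errors $\pm\mu(z)e$ gives $\eta|\mu(z)|\le\|z\|$.

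*Step 1: $\eta\le\|B_0\|/8$.* Otherwise, the closed loop starting from $(1,0)$ satisfies $\|z_k\|\le9\eta$, and hence $|u_k|\le9$. Since $f(x)\ge10x$ for $x\ge0$, induction gives $x_k\ge1$ for all $k$. As $z_k\to0$, this contradicts (C1).

It follows from (C1) that $B_0\ne0$, and we normalize $\|B_0\|=1$. Then $\frac78|x|\le\|\Psi(x,0)\|\le\frac98|x|$, so $\mathcal Z_{\rm RoA}$ has radius $r\ge7R/8$.

*Step 2: The response from rest lies in a sector.* Choose a linear functional $\xi$ with $\|\xi\|=\xi(B_0)=1$, and set $l(z)=\xi(Az)$ and $a=l(B_0)$. Fix $z\in\mathbb R^N$, apply (9) to $tz$ with $\varepsilon=0$, and let $t\downarrow0$. Then $\mu(tz)/t$ is bounded, and any accumulation point $m$ satisfies $\|Az+mB_0\|\le\|z\|$ and $\eta|m|\le\|z\|$. Thus $|l(z)+m|\le\|z\|$, which gives

$$
\|Az-l(z)B_0\|\le2\|z\|\quad(z\in\mathbb R^N),\qquad|l(e)|\le\tfrac98\quad(e\in\mathcal D). \tag{11}
$$

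The second bound is trivial if $\eta=0$.

Call $x\in[-R,R]$ *regular* if $8(|a|+1)\|B_1\Psi(x,0)\|\le1$. For $z=\Psi(x,0)$, (9) and (11) give $|ax+\mu(z)(1+\xi(B_1z))|\le\frac94|x|$. For regular $x$, this implies $\frac78|\mu(z)+ax|\le(\frac94+\frac18)|x|$.

Set $h(x)=f(x)+\mu(\Psi(x,0))$. For regular $x$ and $x'-f(x)\in\mathcal U$, the last estimate and (10) yield

$$
\begin{gathered}
|h(x)-f(x)+ax|\le3|x|,\\
\Psi(x',x)=(x'-h(x))b'+q',\qquad\|b'-B_0\|\le\tfrac14,\quad\|q'\|\le\tfrac98|x|.
\end{gathered} \tag{12}
$$

*Step 3: $27\le a\le43$.* Otherwise, $|f'(0)-a|>8$. Then there is $r_0>0$ such that all $|x|\le r_0$ are regular and satisfy $|h(x)|\ge5|x|$. The closed loop starting from $(x_0,0)$ with $0<x_0\le r_0$ has $\|z_k\|\le\frac98x_0$. As long as $x_0\le|x_k|\le r_0$, (12) gives

$$
\tfrac34|x_{k+1}-h(x_k)|\le\tfrac98(x_0+|x_k|)\le\tfrac94|x_k|,
$$

and hence $|x_{k+1}|\ge2|x_k|$. The state thus leaves $[-r_0,r_0]$. Letting $x_0\to0$ contradicts (C1).

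*Step 4: $\|B_1\|\le10/R$.* Let $0\ne z\in\mathcal Z_{\rm RoA}$ satisfy $|l(z)|\ge9\|z\|$. By (9) and (11),

$$
\|l(z)B_0+\mu(z)b(z)\|\le3\|z\|\le|l(z)|/3.
$$

Hence $|\mu(z)\xi(b(z))|\ge\frac23|l(z)|$ and $|\mu(z)|\,\|b(z)\|\le\frac43|l(z)|$. It follows that $\xi(b(z))\ne0$ and $\|b(z)\|\le2|\xi(b(z))|$. The same holds for $tz$ with $0<|t|\le1$. Since $\xi(b(0))=1$, both values $\xi(b(\pm z))$ are positive. Therefore,

$$
2\|B_1z\|\le\|b(z)\|+\|b(-z)\|\le2\xi(b(z)+b(-z))=4.
$$

Choose $\|\bar z\|=1$ with $l(\bar z)=\|l\|\ge27$. For any $\|w\|\le1$, this estimate applies to both vectors $r(3\bar z\pm w)/4$. Taking their difference gives $\|B_1\|\le8/r\le10/R$.

*Step 5: Constant windows.* Let $x\in[\pi/2,3\pi/2]$. Since $8\cdot44\cdot\frac{10}R\cdot\frac98\cdot5\le1$, the point $x$ is regular. Also $x-f(x)\in\mathcal U$. By (12), $|x-h(x)|\le37x$, and $z=\Psi(x,x)$ satisfies $\|z\|\le240$. Hence $z\in\mathcal Z_{\rm RoA}$ and $\|B_1z\|\le1/8$.

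The window $(x,x)$ is its own successor, and $z\ne0$ by (C1). So (10) gives

$$
z=v(x)b''+q'',\qquad\|b''-B_0\|\le\tfrac14,\qquad\|q''\|<\|z\|,
$$

where $v(x)=x-f(x)-\mu(\Psi(x,x))$. In particular, the continuous function $v$ has no zero.

Let $\hat v(x)=x-h(x)$. By (12) and Step 3, $\hat v\le-13x$ at $x=\pi/2$, and $\hat v\ge15x$ at $x=3\pi/2$. At both points, (12) shows that $\hat z=z/\hat v$ satisfies $\|\hat z-B_0\|\le3/8$. Thus $\|b''-\hat z\|\le5/8\le\|\hat z\|$. If $t=-v/\hat v$ were positive, then

$$
\|q''/\hat v\|=\|\hat z+tb''\|\ge(1+t)\|\hat z\|-t\|b''-\hat z\|\ge\|\hat z\|,
$$

contradicting $\|q''\|<\|z\|$. Hence $v$ has the sign of $\hat v$ at both points. It therefore vanishes between them, a contradiction. $\square$

The constants in Theorem 6 are not optimized.

## 5. Liftings attaining the bounds

### 5.1 Scalar systems with at most one delay

**Proposition 7.** Let $d\in\{0,1\}$. Suppose $|f(x)-ax|\le\gamma|x|$ for all $x$, where $a\in\mathbb R$ and $0<\gamma<d+1$. Then (6) has certificates of depth $d$ and every radius, with $N=2d+1$ and $\mathcal U=\mathbb R$.

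**Proof.** In both cases, we take $B_1=0$ and $A=-B_0K$. For $d=0$, let $\Psi(x)=x$, $B_0=1$, $K=-a$, and $L_\varepsilon=\gamma$.

For $d=1$, write $f(x)=(a+2\sigma(x))x$, where $\sigma$ is continuous and $|\sigma|\le\gamma/2<1$. For $\theta,\delta>0$, define

$$
z=\Psi(x,p)=\begin{bmatrix}x-\sigma(p)p\\ \theta p\\ \delta(a+\sigma(x))\sigma(p)p\end{bmatrix},\qquad B_0=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad K=-\begin{bmatrix}a&0&\delta^{-1}\end{bmatrix}.
$$

Denote the entries of $z$ by $z^{(i)}$. Then $x=z^{(1)}+\sigma(p)z^{(2)}/\theta$, so $|x|\le(1+1/\theta)|z|$ and (C1) holds. With $x'=f(x)+u$, the first entry of $\Psi(x',x)$ is

$$
(a+\sigma(x))x+u=u-Kz+\sigma(x)z^{(1)}.
$$

Therefore,

$$
\varepsilon=\begin{bmatrix}\sigma(x)z^{(1)}\\ \sigma(p)z^{(2)}+\theta z^{(1)}\\ \delta(a+\sigma(x'))\sigma(x)x\end{bmatrix},\qquad|\varepsilon|\le\Big(\frac\gamma2+\theta+\delta(|a|+1)(1+1/\theta)\Big)|z|.
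$$

Choosing first $\theta$ and then $\delta$ small gives $L_\varepsilon<1$. In both cases, Lemma 3(ii) with sufficiently large $r$ completes the certificate. $\square$

### 5.2 General systems with two delays

We return to (1) and use an exponential input-to-state Lyapunov function (cf. Jiang and Wang, 2001).

**Assumption 8.** There are continuous functions $\kappa,W:\mathbb R^n\to\mathbb R$ with $W(0)=0$, a continuous nondecreasing $\beta:[0,\infty)\to(0,\infty)$, and constants $\lambda\in(0,1)$, $\ell>0$ such that, for all $x$ and $u$,

$$
\begin{gathered}
|x|\le W(x),\qquad|\kappa(x)|\le\beta(W(x))\,W(x),\\
W(f(x)+g(x)u)\le\lambda W(x)+\ell|u-\kappa(x)|.
\end{gathered} \tag{13}
$$

A suitable $\beta$ exists whenever $\kappa$ is locally Lipschitz with $\kappa(0)=0$. Every system (6) satisfies the assumption with $\kappa=-f$, $W(x)=|x|$, $\ell=1$, and any $\lambda\in(0,1)$.

**Theorem 9.** Suppose Assumption 8 holds. For every $R>0$ and $L_\varepsilon\in(\lambda,1)$, system (1) has a certificate of depth two and radius $R$ with gain $L_\varepsilon$, $N=3$, $B_1=0$, and $\mathcal U=\mathbb R$. If $\beta$ is constant, a single lifting serves all radii. In that case, the error bound and a linear bound on $|x(\omega)|$ in terms of $|\Psi(\omega)|$ hold for all windows.

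**Proof.** We saturate the feedback at a level set by the previous state, so that its first response from rest is zero. Let $\varphi(t)=t\beta(t)$ and $s(p)=\lambda W(p)+\ell|\kappa(p)|$. Let $\hat\kappa(x,p)$ be the projection of $\kappa(x)$ onto $[-\varphi(2s(p)),\varphi(2s(p))]$. Abbreviate

$$
\hat\kappa_k=\hat\kappa(x_k,x_{k-1}),\qquad S_k=W(x_k)+\frac\ell\lambda|\kappa(x_k)-\hat\kappa_k|,\qquad v_k=u_k-\hat\kappa_k.
$$

For $\theta,\delta>0$, define

$$
z_k=\Psi(\omega)=\begin{bmatrix}v_{k-1}&\theta S_{k-1}&\delta\hat\kappa_k\end{bmatrix}^\top. \tag{14}
$$

This is a continuous function of $(x_k,x_{k-1},x_{k-2},u_{k-1})$ which vanishes at the origin. Take $B_0=[1\ \ 0\ \ 0]^\top$, $K=[0\ \ 0\ \ \delta^{-1}]$, $A=-B_0K$, and $B_1=0$. The first entry of $z_{k+1}$ is $u_k-Kz_k$, so

$$
\varepsilon=\begin{bmatrix}0&\theta S_k&\delta\hat\kappa_{k+1}\end{bmatrix}^\top.
$$

By (13) and $|\kappa-\hat\kappa|\le|\kappa|$,

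$$
W(x_k)\le\lambda S_{k-1}+\ell|v_{k-1}|\le s(x_{k-1})+\ell|v_{k-1}|.
$$

If $\ell|v_{k-1}|\le s(x_{k-1})$, then $|\kappa(x_k)|\le\varphi(2s(x_{k-1}))$, and the saturation is inactive. Otherwise, $|\kappa(x_k)|\le\varphi(2\ell|v_{k-1}|)$. In both cases, $|\kappa(x_k)-\hat\kappa_k|\le\varphi(2\ell|v_{k-1}|)$. For $|v_{k-1}|\le r$, we obtain

$$
S_k\le\lambda S_{k-1}+\ell_r|v_{k-1}|,\qquad\ell_r=\ell+2\ell^2\beta(2\ell r)/\lambda. \tag{15}
$$

We now fix the parameters in order. First, let $r=1+\max_{\Omega_2(R)}|v_{k-1}|$. Second, choose $\theta$ such that

$$
L_0:=(\lambda^2+\theta^2\ell_r^2)^{1/2}<L_\varepsilon
$$

and $\theta S_{k-1}\le1/2$ on $\Omega_2(R)$.

For $|z_k|\le r$, (15) and the Cauchy–Schwarz inequality give $\theta S_k\le L_0|z_k|$. Hence $|x_k|\le W(x_k)\le|z_k|/\theta\le r/\theta$, which proves (C1). Moreover, $s(x_k)\le C_1W(x_k)$ with $C_1=\lambda+\ell\beta(r/\theta)$. Thus, for every $u_k\in\mathbb R$,

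$$
|\hat\kappa_{k+1}|\le\varphi(2s(x_k))\le C_2S_k,\qquad C_2=2C_1\beta(2C_1r/\theta).
$$

It follows that $|\varepsilon|\le(1+\delta C_2/\theta)L_0|z_k|$, where $C_2$ does not depend on $\delta$.

Third, choose $\delta$ such that this gain is at most $L_\varepsilon$ and $\delta|\hat\kappa_k|\le1/2$ on $\Omega_2(R)$. Then $|z_k|\le r$ on $\Omega_2(R)$. Lemma 3(ii) provides a solution of (3), and (C2) and (C3) hold.

If $\beta$ is constant, then $\ell_r$ and $C_2$ do not depend on $r$, and the estimates hold for all windows. $\square$

We can also compare two delays directly with any larger number. Call a lifting and a model a *global linear certificate* if $B_1=0$, (3) is feasible, and

$$
|\varepsilon(\omega,u)|\le L_\varepsilon|\Psi(\omega)|,\qquad|x(\omega)|\le C|\Psi(\omega)|
$$

hold for some $C$, all windows, and all $u\in\mathbb R$. Continuity of $\Psi$ is not required in this notion.

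**Corollary 10.** Suppose every state of (1) has a predecessor. If (1) has a global linear certificate of any depth and dimension, then it has one with $d=2$ and $N=3$.

**Proof.** Let $V(x)=\inf\{\|\Psi(\omega)\|\mid x(\omega)=x\}$. This function is finite, $V(0)=0$, and $V(x)\ge c|x|$ for some $c>0$. For each $x$, choose a window $\omega_x$ with current state $x$ and $\|\Psi(\omega_x)\|\le\rho^{-1/2}V(x)$, taking $\omega_0=0$. Set $\kappa(x)=K\Psi(\omega_x)$. Since $B_1=0$, (5) holds for all windows, and

$$
V(f(x)+g(x)u)\le\|\Psi(\omega_x^u)\|\le\rho^{1/2}V(x)+\|B_0\|\,|u-\kappa(x)|.
$$

Thus $W=V/c$ satisfies (13) with constant $\beta$. For constant $\beta$, the global estimates in the proof of Theorem 9 use only (13) and sufficiently small $\theta,\delta$. $\square$

**Remark 11.** The lifting (14) is built from a known stabilizing feedback and its Lyapunov function. Theorem 9 thus identifies a class of liftings which contains a certificate. It does not assert that least-squares regression finds one.

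## 6. Examples

*Sharp thresholds:* Consider (6) with

$$
f_\gamma(x)=3x+\frac{2\gamma x^3}{1+x^2},\qquad\gamma>0.
$$

Here $|f_\gamma(x)-(3+\gamma)x|\le\gamma|x|$, $f_\gamma'(0)=3$, and $f_\gamma(x)/x\to3+2\gamma$ as $x\to\infty$. Theorem 4, Proposition 7, and Theorem 9 determine the smallest depth which allows certificates of every radius.

| Sector radius | Smallest depth | Sufficient dimension $N$ |
|---|---|---|
| $0<\gamma<1$ | 0 | 1 |
| $1<\gamma<2$ | 1 | 3 |
| $\gamma>2$ | 2 | 3 |

Hence, the constants in Theorem 4 and Proposition 7 are sharp, and the depth in Theorem 9 cannot be reduced. For the system in Theorem 6, one can take $\beta=60$. Two delays then give a global linear certificate with three continuous observables and arbitrarily small gain.

*Van der Pol oscillator:* The example of Strässer et al. (2023), discretized with step size $T$, is

$$
x_1^+=x_1+Tx_2,\qquad x_2^+=x_2+T\big((1-x_1^2)x_2-x_1+u\big).
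$$

With $\kappa(x)=x_1-(1-x_1^2)x_2-(x_1+2Tx_2)/T^2$, we have $x_1^++Tx_2^+=T^2(u-\kappa(x))$. For any $\lambda\in(0,1)$, Assumption 8 therefore holds with

$$
W(x)=c\,(|x_1+Tx_2|+\lambda|x_1|),\qquad\ell=cT^2,
$$

where $c$ is large enough that $W(x)\ge|x|$. Theorem 9 gives three-dimensional certificates for every radius and every $L_\varepsilon\in(0,1)$, with a gain bound proved for all inputs. We do not claim that delays are necessary for this system.

## 7. Conclusion

We studied finite-gain Koopman certificates with continuous liftings, input-uniform error bounds, and arbitrarily large bounded sets of initial histories. For scalar systems with additive input, the critical sector radius is $1$ without delays and $2$ with one delay, in any lifting dimension. Under Assumption 8, two delays and three observables suffice. The need for a second delay persists under proportional error bounds and continuous nonlinear controllers with a Lyapunov norm.

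The sharp thresholds for these generalized certificates remain open. Our lower bounds also do not cover quadratic error bounds with cross terms between $z$ and $u$, or continuous-time systems whose sampling period can be reduced.
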